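# Superposition Coding Achieves Capacity in a New Regime of the Gaussian Cognitive Interference Channel, and Primary Rate-Splitting Does So in a Low-SNR Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rini, Kurniawan and Goldsmith met the strong interference outer bound of certain Gaussian cognitive interference channels by making the primary message entirely public or entirely private. We study channels on which that bound is not tight. From a stability form of the dirty paper converse we derive a new outer bound, valid for complex cross gains $a,b$ with $|b|>1$. It gives two capacity results.

First, under closed-form conditions on the gains and powers, superposition coding with a public primary message achieves capacity strictly inside the old bound. For an open set of real channels with $a>|b|$ outside the very strong interference regime, this determines the whole capacity region.

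Second, we find the whole region to first order in the limit of low SNR and large $|a|$, with the ratio of the two powers at the cognitive receiver held fixed. Below an explicit threshold on this ratio, a segment of the boundary is achieved with public and private primary rates that are both positive. A single random spherical primary codebook cannot reach this segment, whatever the cognitive code.

**Index Terms:** cognitive interference channel, capacity, superposition coding, rate-splitting, dirty paper coding, MMSE.

## I. Introduction

The cognitive interference channel [1] is a two-user interference channel in which the cognitive transmitter also knows the message of the primary transmitter. It can use this knowledge to help the primary link and to pre-code against the interference at its own receiver.

The Gaussian capacity region is known in weak interference [2], [3]. In strong interference, the outer bound of [5] is met by superposition coding in the "very strong interference" regime [4] and by binning in the "primary decodes cognitive" regime [6]. Broadcast channel bounds settle further cases in which the cognitive receiver sees no interference [7]–[9]. In general, capacity is known to within one bit and to within a factor of two [7].

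Rini, Kurniawan and Goldsmith [10] split the primary message into a public part, decoded by both receivers, and a private part. They enlarged the set of channels on which the bound of [5] is met. To their surprise, the split they needed was trivial at every level of cooperation: all public or all private. Their analysis covers only points where that bound is met, which leaves two questions. Can the trivial split be optimal where the bound is not tight? And is a nontrivial split ever needed for capacity?

We answer both questions affirmatively.

- Theorem 9 gives a condition under which the sum rate is at most what the *cognitive* receiver could decode, although that receiver is not required to decode the primary message. This yields exact boundary arcs for complex gains (Corollary 10) and the whole region in a new regime of real gains (Theorem 11).
- Theorem 12 gives the whole region in a limit of low SNR and large cross gain $|a|$. Below a threshold on the primary power, part of its boundary is achieved by a nontrivial split. In this limit, the condition of Theorem 11 is sharp (Corollary 13).
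- Theorem 14 shows that the split cannot be replaced by a better cognitive code used over a single random spherical primary codebook.

The optimality of the nontrivial split is proved only in the stated limit. The general capacity problem remains open.

The converse rests on one observation. A cognitive code that comes close to the interference-free rate must nearly reveal Costa's auxiliary variable [11] to its receiver. This limits what the primary receiver can learn beyond what the cognitive receiver already knows. We quantify both statements along a continuous path of auxiliary receivers, where they involve the same integral.

Auxiliary receivers were developed as a converse technique by Gohari and Nair [15]. Bustin, Poor and Shamai [16] used MMSE arguments to study maximal-rate codes in interference. The derivative and concavity formulas that we use are from [12]–[14].

**Paper Organization:** Sec. II defines the channel and Sec. III collects earlier results. Secs. IV and V give the inner and outer bounds. Sec. VI contains the capacity results, Sec. VII gives examples, and Sec. VIII concludes.

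**Notation:**

- Logarithms are natural, $C(x)=\log(1+x)$ and $\bar\alpha=1-\alpha$.
- For a random vector $F\in\mathbb C^n$, $|F|$ is its Euclidean length and $\|F\|^2=\mathbb E|F|^2/n$.

## II. Channel Model

The Gaussian cognitive interference channel (G-CIFC) in standard form is
$$Y_i=T_i+N_i,\qquad T_1=X_1+aX_2,\qquad T_2=bX_1+X_2,$$
where $N_i\sim\mathcal{CN}(0,1)$, $a\in\mathbb C$, and we write $b$ for $|b|$. **We assume $b>1$ throughout.**

The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. In a code of length $n$, the codeword $X_1$ depends on $(W_1,W_2)$, the codeword $X_2$ depends on $W_2$ only, and $\|X_i\|^2\le P_i$ with $P_i>0$. Receiver $i$ decodes $W_i$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability.

Both received signal powers are at most
$$\Gamma=\max\{(\sqrt{P_1}+|a|\sqrt{P_2})^2,\ (b\sqrt{P_1}+\sqrt{P_2})^2\}.$$
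For $\alpha\in[0,1]$, where $\bar\alpha$ is the level of cooperation, let
$$\begin{aligned}\Sigma_1(\alpha)&=C\big(P_1+|a|^2P_2+2|a|\sqrt{\bar\alpha P_1P_2}\big),\\ \Sigma_2(\alpha)&=C\big(b^2P_1+P_2+2b\sqrt{\bar\alpha P_1P_2}\big).\end{aligned}$$

## III. Known Results for the G-CIFC

**Theorem 1. Strong interference outer bound [5].** Every achievable pair satisfies $R_1\le C(\alpha P_1)$ and $R_1+R_2\le\Sigma_2(\alpha)$ for some $\alpha\in[0,1]$.

**Theorem 2. Public and private primary message [4], [6].**

(i) Superposition coding, with both receivers decoding both messages, achieves the union $\mathcal S$ over complex $|\rho|\le1$ of
$$\begin{aligned}R_1&\le C((1-|\rho|^2)P_1),\\ R_1+R_2&\le C\big(P_1+|a|^2P_2+2\Re\{a^*\rho\}\sqrt{P_1P_2}\big),\\ R_1+R_2&\le C\big(b^2P_1+P_2+2b\Re\{\rho\}\sqrt{P_1P_2}\big).\end{aligned}\tag{1}$$

(ii) Let $X_1,X_2$ be independent Gaussian inputs of full power, and let $U_{1c}=X_1+\frac{aP_1}{1+P_1}X_2$. Binning achieves $R_1=C(P_1)$ with sum rate
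$$\min\{\Sigma_2(1),\ I(Y_1;U_{1c})+I(Y_2;X_2|U_{1c})\}.$$

Since $C(x)\le x$, the first two bounds in (1) imply
$$R_2\le\big(\sqrt{P_1-R_1}+|a|\sqrt{P_2}\big)^2.\tag{2}$$

**Theorem 3. Meeting the outer bound [10].** The corner point of Theorem 1 with parameter $\alpha$ is achieved by superposition coding if
$$(1-b^2)P_1+(|a|^2-1)P_2\ge2(b-\Re\{a\})\sqrt{\bar\alpha P_1P_2},\tag{3}$$
and by binning if
$$P_2|1-ab|^2(1+\alpha P_1)\ge(b^2-1)\big(1+P_1+|a|^2P_2+2\Re\{a\}\sqrt{\bar\alpha P_1P_2}\big).$$
If one of these holds for each $\alpha$, then Theorem 1 gives the capacity region.

Very strong interference is the case in which (3) holds for every $\alpha$. For real $a>b$, this means $(a^2-1)P_2\ge(b^2-1)P_1$.

## IV. Inner Bound

We need only rate-splitting and superposition, both of which are part of the general scheme in [7]. With independent standard Gaussian layers, let
$$X_1=v_1X_{2c}+\sqrt q\,X_{1c}+k_1X_{2p},\qquad X_2=v_2X_{2c}+k_2X_{2p},$$
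subject to the power constraints. The public layer $X_{2c}$ and the private layer $X_{2p}$ are received with powers
$$c_1=|v_1+av_2|^2,\quad c_2=|bv_1+v_2|^2,\quad p_1=|k_1+ak_2|^2,\quad p_2=|bk_1+k_2|^2.$$

**Lemma 4. Primary rate-splitting.** If nonnegative $R_1,R_2$ satisfy
$$R_1\le q,\qquad R_2\le c_1+p_2,\qquad R_1+R_2\le b^2q+c_2+p_2,$$
then $(R_1,R_2)/(1+\Gamma)$ is achievable.

*Proof.* Split $W_2=(W_{2c},W_{2p})$, and draw independent codewords $X_{2c}(w_{2c})$, $X_{1c}(w_{2c},w_1)$ and $X_{2p}(w_{2c},w_{2p})$. Receiver 1 decodes $(W_{2c},W_1)$, treating the private layer as noise. Receiver 2 decodes everything. Standard joint typicality decoding achieves the rates $r_1,r_c,r_p$ if
$$r_1\le C\Big(\frac q{1+p_1}\Big),\qquad r_1+r_c\le C\Big(\frac{q+c_1}{1+p_1}\Big),\qquad r_p\le C(p_2),$$
$$r_1+r_p\le C(b^2q+p_2),\qquad r_1+r_c+r_p\le C(b^2q+c_2+p_2).$$
The remaining constraint, $r_1\le C(b^2q)$, follows from the first.

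Write $R_2=R_c+R_p$ with $0\le R_c\le c_1$ and $0\le R_p\le p_2$. Since $C(x/(1+y))\ge x/(1+x+y)$, the triple $(R_1,R_c,R_p)/(1+\Gamma)$ meets all the constraints. ∎

## V. A New Outer Bound

Fix a code. A *signal* is a function of $(W_1,W_2)$ with values in $\mathbb C^n$, so it takes finitely many values. Let $N$ be independent standard complex Gaussian noise. For signals $F,G$, define
$$\begin{aligned}J(F)&=\tfrac1nI(W_2;F+N|W_1),& m_F[G]&=\|G-\mathbb E[G|F+N,W_1]\|^2,\\ J^\circ(F)&=\tfrac1nI(W_1,W_2;F+N),& m^\circ_F[G]&=\|G-\mathbb E[G|F+N]\|^2.\end{aligned}$$
Both $m_F$ and $m_F^\circ$ are nonnegative Hermitian forms, and $m_F\le m_F^\circ$.

**Lemma 5. Tangent inequality (from [14]).** For any signals $F,G$ and any joint distribution of the messages,
$$J(G)-J(F)\le m_F[G]-m_F[F].$$

*Proof.* Consider real observations $\sqrt{\lambda_i}\,\xi_i+N_i$ of a finitely supported vector $\xi$ in independent unit-variance noises. Let $\Phi$ be the posterior covariance of $\xi$. As a function of $\lambda$, the mutual information has gradient $\frac12\mathbb E\Phi_{ii}$ and Hessian $-\frac12\mathbb E\Phi_{ij}^2$ [12]–[14]. By the Schur product theorem it is concave.

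Apply this, for each value of $W_1$, to the real and imaginary parts of $(F,G)$. With an independent copy $N'$ of $N$, the function
$$\theta\mapsto\tfrac1nI\big(W_2;\sqrt{1-\theta}\,F+N,\ \sqrt\theta\,G+N'\,\big|\,W_1\big)$$
is concave on $[0,1]$. Its end values are $J(F)$ and $J(G)$, and its slope at zero is $m_F[G]-m_F[F]$. ∎

Given signals $U,S$, our auxiliary receivers observe $Z_\tau+N$, where
$$Z_\tau=\sqrt\tau\,U+S/\sqrt\tau,\qquad\tau>0.$$
Write $u(\tau)=m_{Z_\tau}[U]$ and $s(\tau)=m_{Z_\tau}[S]$, and define $u^\circ,s^\circ$ in the same way from $m^\circ$.

By the gradient formula [13], the derivative of $J(Z_\tau)$ is twice the real part of the $m_{Z_\tau}$ inner product of $Z_\tau$ and $dZ_\tau/d\tau$. The cross terms cancel on this path, so
$$\frac d{d\tau}J(Z_\tau)=u-\frac s{\tau^2},\qquad\frac d{d\tau}J^\circ(Z_\tau)=u^\circ-\frac{s^\circ}{\tau^2}.\tag{4}$$

**Lemma 6. Stability of the dirty paper converse.** If $S$ is a function of $W_2$ alone, then for every $Q\ge0$,
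$$\frac1nI(W_1;U+S+N)+\int_0^1u(\tau)\,d\tau\le C(Q)+\frac{\|U-QS\|^2-Q}{1+Q}.$$

*Proof.* Let $\gamma(\tau)=\frac1nI(W_1;Z_\tau+N)=J^\circ(Z_\tau)-J(Z_\tau)$. The messages are independent, so
$$\gamma(\tau)\le\tfrac1nI(W_1;Z_\tau+N|W_2)\le\tau\|U\|^2.$$
Hence $\gamma(\tau)\to0$ as $\tau\to0$. From (4) and $s\le s^\circ$ we get $\gamma'\le u^\circ-u$.

Estimate $U$ by $Q\sqrt\tau(Z_\tau+N)/(1+\tau Q)$. The error is $(U-QS-Q\sqrt\tau N)/(1+\tau Q)$, so
$$u^\circ(\tau)\le\frac{\|U-QS\|^2+\tau Q^2}{(1+\tau Q)^2}=\frac Q{1+\tau Q}+\frac{\|U-QS\|^2-Q}{(1+\tau Q)^2}.$$
Now integrate $\gamma'+u\le u^\circ$ over $(0,1]$. ∎

To interpret the lemma, regard $U-QS$ as an input of power $Q$ and $(1+Q)S$ as the interference. Then $U$ is Costa's auxiliary variable, and every code falls short of $C(Q)$ by at least $\int_0^1u$. The next lemma shows that the same integral bounds the advantage of a second receiver.

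**Lemma 7. Advantage of a second receiver.** Let $L>1$, and let $G=\xi Z_{L^2}+\zeta Z_1$ with complex coefficients satisfying $|\xi|+|\zeta|\le1$. Then
$$J(G)-J(Z_1)\le(L^2-1)\int_0^1u(\tau)\,d\tau.$$

*Proof.* For $0<\tau\le1$, comparing the coefficients of $U$ and $S$ gives
$$Z_1=\frac{L(1-\tau)}{L^2-\tau}Z_{L^2}+\frac{\sqrt\tau(L^2-1)}{L^2-\tau}Z_\tau.$$
The two coefficients are nonnegative, and their sum is $(1+L\sqrt\tau)/(L+\sqrt\tau)\le1$. Therefore $G=\xi_\tau Z_{L^2}+\zeta_\tau Z_\tau$ with $|\xi_\tau|+|\zeta_\tau|\le1$. Writing $m=m_{Z_\tau}$, convexity gives
$$m[G]\le|\xi_\tau|\,m[Z_{L^2}]+(1-|\xi_\tau|)\,m[Z_\tau].$$

Put $\varphi(\tau)=J(G)-J(Z_\tau)$. By Lemma 5, $\varphi(\tau)\le|\xi_\tau|(m[Z_{L^2}]-m[Z_\tau])$. So whenever $\varphi(\tau)>0$,
$$\varphi(\tau)\le m[Z_{L^2}]-m[Z_\tau]=(L^2-\tau)\Big(u-\frac s{\tau L^2}\Big).$$
At such $\tau$, equation (4) yields
$$\frac d{d\tau}\,\frac{\tau\varphi}{L^2-\tau}=\frac{L^2\varphi}{(L^2-\tau)^2}+\frac{\tau\varphi'}{L^2-\tau}\le\frac{L^2u-s/\tau}{L^2-\tau}+\frac{s/\tau-\tau u}{L^2-\tau}=u.\tag{5}$$

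If $\varphi(1)\le0$, there is nothing to prove. Otherwise, let $(\tau_0,1]$ be the largest such interval on which $\varphi>0$. As $\tau\downarrow\tau_0$, the quantity $\tau\varphi/(L^2-\tau)$ tends to zero. This follows from continuity if $\tau_0>0$, and from $0<\varphi\le J(G)$ if $\tau_0=0$. Integrating (5) over $(\tau_0,1]$ proves the claim. ∎

**Theorem 8. A new outer bound.** Let $Q\ge0$, $L>1$ and $h\in\mathbb C$ satisfy
$$|b-h|+|h|/L\le1.\tag{6}$$
This forces $h\ne0$. Put $t=(ab-1)/\big(h(1-L^{-2})\big)$. Every achievable pair satisfies
$$L^2R_1+R_2\le\max\left\{C(\|T_1\|^2)+(L^2-1)\left[C(Q)+\frac{\|T_1-(1+Q)tX_2\|^2-Q}{1+Q}\right]\right\},\tag{7}$$
where the maximum is over second moments of $(X_1,X_2)$ with $\|X_i\|^2\le P_i$.

*Proof.* Take $S=tX_2$ and $U=T_1-S$. Then $Z_1=T_1$, and
$$\frac hLZ_{L^2}+(b-h)Z_1=bT_1-h(1-L^{-2})S=bT_1-(ab-1)X_2=T_2.$$
So Lemma 7 applies with $G=T_2$.

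Let $\gamma=\frac1nI(W_1;Y_1)$. Fano's inequality gives $R_1\le\gamma+o(1)$ and $R_2\le J(T_2)+o(1)$. Also, $\gamma+J(T_1)=J^\circ(T_1)\le C(\|T_1\|^2)$. Hence
$$\begin{aligned}L^2R_1+R_2-o(1)&\le[\gamma+J(T_1)]+(L^2-1)\gamma+[J(T_2)-J(T_1)]\\&\le C(\|T_1\|^2)+(L^2-1)\Big[\gamma+\int_0^1u\,d\tau\Big].\end{aligned}$$
Lemma 6 completes the proof. ∎

## VI. New Capacity Results

### A. A public primary message

For $a\ne0$ and $\alpha\in[0,1]$, define
$$z=|a|\sqrt{\bar\alpha P_1P_2},\qquad A=1+P_1+z,\qquad B=|a|^2P_2+z,\qquad h=\Big(b-\frac1a\Big)A,$$
$$\Delta(\alpha)=|b-h|+|h|\sqrt{\frac zA+\frac zB}.\tag{8}$$
Note that $\Sigma_1(\alpha)=\log(A+B)$.

**Theorem 9. Sum rate bound at the cognitive receiver.** Let $a\ne0$, $\alpha<1$ and $\Delta(\alpha)\le1$. Every achievable pair with $R_1\ge C(\alpha P_1)$ satisfies
$$R_1+R_2\le\Sigma_1(\alpha).$$

*Proof.* Use Theorem 8 with the above $h$, with $Q=\alpha P_1$, and with $L^{-2}=z/A+z/B$. Condition (6) is then $\Delta(\alpha)\le1$. Put $y=z/(|a|^2P_2)$, so that $yz=\bar\alpha P_1$. The identity
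$$AB-z(A+B)=(1+Q)|a|^2P_2$$
shows that $L>1$ and that
$$1-L^{-2}=\frac{(1+Q)|a|^2P_2}{AB},\qquad\frac{L^2-1}{1+Q}=\frac1{y(A+B)},\qquad(1+Q)t=a(1+y).\tag{9}$$

Bound $C(\|T_1\|^2)$ by the tangent of $C$ at $A+B-1$. The expression maximized in (7) is then at most
$$\Sigma_1(\alpha)+(L^2-1)C(Q)+\frac{\|X_1+aX_2\|^2+\frac1y\|X_1-ayX_2\|^2-\big(A+B-1+\frac Qy\big)}{A+B}.$$
The cross terms in the two squared norms cancel. Their weighted sum is
$$(1+1/y)\|X_1\|^2+(1+y)|a|^2\|X_2\|^2\le(1+1/y)P_1+B=A+B-1+Q/y.$$
Thus $L^2R_1+R_2\le\Sigma_1(\alpha)+(L^2-1)C(Q)$. The claim follows from $R_1\ge C(Q)$. ∎

Apart from a case of equality, this decides whether superposition coding is optimal at low levels of cooperation.

**Corollary 10. Capacity at low cooperation.** Suppose that (3) fails at $\alpha=1$, that is, $\Sigma_1(1)<\Sigma_2(1)$.

(i) If $|1-(ab-1)P_1|<|a|$, there is an $\alpha_0<1$ with the following property. For every $\alpha\in[\alpha_0,1]$, the largest sum rate at $R_1=C(\alpha P_1)$ is $\Sigma_1(\alpha)$. It is achieved by superposition coding and is strictly below $\Sigma_2(\alpha)$.

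(ii) If $|1-(ab-1)P_1|>|a|$, superposition coding is strictly suboptimal at $R_1=C(P_1)$.

*Proof.* (i) We have $\Delta(1)=|1-(ab-1)P_1|/|a|<1$. By continuity, Theorem 9 applies for all $\alpha<1$ close to one. Letting $\alpha\uparrow1$ extends its conclusion to $\alpha=1$. For achievability, take $\rho=\sqrt{\bar\alpha}\,a/|a|$ in (1). The second bound is then $\Sigma_1(\alpha)$, and the third is strictly larger for $\alpha$ close to one.

(ii) In Theorem 2(ii),
$$T_1=U_{1c}+\frac a{1+P_1}X_2,\qquad T_2=bU_{1c}+\frac{1-(ab-1)P_1}{1+P_1}X_2.$$
Hence $I(Y_2;X_2|U_{1c})>I(Y_1;X_2|U_{1c})$, and binning achieves a sum rate above $\Sigma_1(1)$. ∎

**Theorem 11. Capacity beyond very strong interference.** Let $a>b>1$ be real. Suppose that some $\tilde\alpha\in[0,1)$ satisfies
$$2(a-b)\sqrt{(1-\tilde\alpha)P_1P_2}=(b^2-1)P_1-(a^2-1)P_2,\tag{10}$$
and that $\Delta(\tilde\alpha)\le1$. Then $\mathcal C$ is the union over $\alpha\in[0,1]$ of
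$$R_1\le C(\alpha P_1),\qquad R_1+R_2\le\min\{\Sigma_1(\alpha),\Sigma_2(\alpha)\}.$$
This region is achieved by superposition coding and is strictly smaller than the outer bound of Theorem 1.

*Proof.* Achievability is (1) with $\rho=\sqrt{\bar\alpha}$. By (10), $\Sigma_1(\alpha)<\Sigma_2(\alpha)$ exactly when $\alpha>\tilde\alpha$.

We check that $\Delta(\alpha)\le1$ on this range. Since $h>0$, the condition is equivalent to
$$h(1+1/L)\le b+1\quad\text{and}\quad h(1-1/L)\ge b-1,$$
where $L^{-2}=z/A+z/B$. As $\alpha$ increases, $z$, $h$, $B$ and $1/L$ all decrease, so the first inequality persists. So does the second, because by (9)
$$h(1-1/L)=\frac{(b-1/a)(1+\alpha P_1)a^2P_2}{B(1+1/L)}.$$

Given an achievable pair, choose $\alpha$ with $R_1=C(\alpha P_1)$. Since $\Sigma_2$ is decreasing, Theorem 1 gives $R_1+R_2\le\Sigma_2(\alpha)$. If $\alpha>\tilde\alpha$, Theorem 9 also gives $R_1+R_2\le\Sigma_1(\alpha)$, with $\alpha=1$ obtained as a limit. The inclusion in the bound of Theorem 1 is strict because $\Sigma_1(1)<\Sigma_2(1)$. ∎

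### B. A split primary message

For $d,D\ge0$, let
$$f(d,D)=\begin{cases}(\sqrt d+\sqrt D)^2,&d\le D/(b^2-1)^2,\\[2pt] b^2d+\dfrac{b^2D}{b^2-1},&d>D/(b^2-1)^2.\end{cases}$$
Let $\mathcal R(P,D)$ be the set of nonnegative pairs with
$$R_1\le P,\qquad R_1+R_2\le b^2P,\qquad R_2\le f(P-R_1,D).$$

**Theorem 12. Capacity in a low-SNR limit.** Let $P_2<b^2P_1$. Put $P^\pm=(\sqrt{P_1}\pm\sqrt{P_2}/b)^2$ and $D=|a-1/b|^2P_2$. Then
$$\frac1{1+\Gamma}\,\mathcal R(P^-,D)\ \subseteq\ \mathcal C\ \subseteq\ \mathcal R(P^+,D).\tag{11}$$
In particular, fix $b$ and let
$$P_1\to0,\qquad|a|\to\infty,\qquad|a|^2P_2/P_1\to\delta\in(0,\infty).\tag{12}$$
Then $\mathcal C/P_1$ converges to $\mathcal R(1,\delta)$ in Hausdorff distance.

*Proof.* For the converse, Theorem 1 gives $R_1\le P^+$ and $R_1+R_2\le b^2P^+$. Next use Theorem 8 with $h=b$, $Q=0$ and any $L\ge b$. Write $F=T_2/b$ and $G=(a-1/b)X_2$. Then $T_1=F+G$ and $T_1-tX_2=F-G/(L^2-1)$. The expression in (7) is at most
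$$\|F+G\|^2+(L^2-1)\Big\|F-\frac G{L^2-1}\Big\|^2=L^2\|F\|^2+\frac{L^2\|G\|^2}{L^2-1}.$$
Since $\|F\|^2\le P^+$ and $\|G\|^2\le D$,
$$R_2\le\inf_{L\ge b}\Big\{L^2(P^+-R_1)+\frac{L^2D}{L^2-1}\Big\}=f(P^+-R_1,D).$$

For achievability, take $(R_1,R_2)\in\mathcal R(P^-,D)$. Put $d=P^--R_1$ and $v=\min\{\sqrt d,\ \sqrt D/(b^2-1)\}$. Choose $v_2$ with $|v_2|^2=P_2$ and $(a-1/b)v_2=\sqrt D$, and set
$$v_1=v-v_2/b,\qquad q=R_1,\qquad k_1=\sqrt{d-v^2},\qquad k_2=0.$$
By the triangle inequality, $X_1$ has power at most $(\sqrt{P^-}+\sqrt{P_2}/b)^2=P_1$. Moreover,
$$c_1+p_2=(v+\sqrt D)^2+b^2(d-v^2)=f(d,D),\qquad b^2q+c_2+p_2=b^2P^-.$$
Lemma 4 now gives the first inclusion in (11).

Under (12), we have $\Gamma\to0$, $P^\pm/P_1\to1$ and $D/P_1\to\delta$. The region $\mathcal R$ is homogeneous and increasing in $(P,D)$, so the limit follows. ∎

Define
$$\delta^*=\frac{(b^2-1)^2}{b^2+1}.$$
For $\delta<\delta^*$, the boundary of $\mathcal R(1,\delta)$ contains the segment
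$$R_1=1-d,\qquad R_2=b^2d+\frac{b^2\delta}{b^2-1},\qquad\frac\delta{(b^2-1)^2}<d<1-\frac{b^2\delta}{(b^2-1)^2}.\tag{13}$$
On it, the scheme above uses the normalized public rate $b^4\delta/(b^2-1)^2$ and the private rate $b^2\big(d-\delta/(b^2-1)^2\big)$. Both are positive. The private part is carried by the cognitive transmitter. On this segment we also have
$$R_2>b^2d,\qquad R_2-(\sqrt d+\sqrt\delta)^2=\Big(\sqrt{(b^2-1)d}-\sqrt{\delta/(b^2-1)}\Big)^2>0.\tag{14}$$

In the limit (12) with $a>0$, very strong interference begins at $\delta=b^2-1$. The true threshold for the optimality of superposition coding is the smaller number $\delta^*$.

**Corollary 13. Asymptotic sharpness of Theorem 11.** Consider the limit (12) with $a>0$ and $\delta<b^2-1$. If $\delta>\delta^*$, then eventually $\mathcal C=\mathcal S$ exactly. If $\delta<\delta^*$, then eventually $\mathcal C\ne\mathcal S$.

*Proof.* Let $\delta>\delta^*$. In (10), $\sqrt{1-\tilde\alpha}$ tends to $(b^2-1-\delta)/(2\sqrt\delta)$. This lies in $(0,1)$, because $\delta^*>(b-1)^2$. At $\tilde\alpha$ we have $h\to b$ and $z/P_1\to(b^2-1-\delta)/2$. Therefore
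$$\Delta(\tilde\alpha)\to b\sqrt{\frac{b^2-1-\delta}{b^2-1+\delta}}<1,$$
and Theorem 11 applies. For $\delta<\delta^*$, compare (2) with (14). ∎

### C. The split is necessary

Theorem 12 does not exclude reaching (13) without splitting, by means of a more elaborate cognitive code. We now exclude this for a primary user with an ordinary point-to-point codebook. Restrictions of this kind were studied for interference networks in [17]. Here only the primary codebook is restricted.

Fix $R_2$ and $0<P\le P_2$. For each $n$, draw $M=\lceil e^{nR_2}\rceil$ primary codewords independently and uniformly from the sphere of radius $\sqrt{nP}$. We call these codebooks *unsplit*. Time sharing between two primary codebooks counts as a split. The cognitive encoder and both decoders are arbitrary and may be designed after the codebooks are drawn.

**Theorem 14. Outer bound for an unsplit primary codebook.** Let $\eta=2\Gamma\sqrt{P_1}+\Gamma^2$. Almost surely, every $R_1$ for which $(R_1,R_2)$ is achievable with these codebooks satisfies
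$$R_2\le\max\Big\{\big(\sqrt{P_1-R_1}+|a|\sqrt{P_2}\big)^2,\ \big(b\sqrt{P_1-R_1+\eta}+\sqrt{P_2}\big)^2\Big\}.\tag{15}$$

*Proof.*

*Step 1: counting codewords.* For a unit vector $\omega$ and $r\in(0,1)$, call $\{x:|\langle x,\omega\rangle|^2\ge rnP\}$ an $r$-cap. A codeword falls in a given $r$-cap with probability $(1-r)^{n-1}$.

Fix rational $0<r'<r<1$. A net of the unit sphere gives $e^{O(n)}$ fixed $r'$-caps such that every $r$-cap of the codeword sphere lies in one of them. By the binomial tail bound, each of these contains more than
$$\Lambda=n^2+8M(1-r')^{n-1}$$
codewords with probability at most $e^{-n^2}$. By the Borel–Cantelli lemma, almost surely, for all such $r,r'$ and all large $n$, every $r$-cap contains at most $\Lambda$ codewords.

*Step 2: fixing second moments.* Take a reliable sequence of codes. For fixed $\epsilon>0$, the message pairs with $|X_1|^2\le n(P_1+\epsilon)$ have probability bounded away from zero, by Markov's inequality. Partition their normalized Gram matrices of $(X_1,X_2)$ into finitely many cells of diameter $\epsilon$, and keep the most probable cell.

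Let $\epsilon\to0$ slowly and pass to a subsequence. We obtain sets $\mathcal E_n$ of $e^{n(R_1+R_2)-o(n)}$ message pairs with vanishing conditional error probability. On them, the Gram matrices converge uniformly to a matrix $K$ with $K_{11}\le P_1$ and $K_{22}=P$.

From now on, let the message pair be uniform on $\mathcal E_n$. Then $H(W_1|W_2)\ge nR_1-o(n)$ and $H(W_2|W_1)\ge nR_2-o(n)$, so the usual Fano bounds remain valid. In particular, $R_1\le C(K_{11}-|K_{12}|^2/P)$.

Let $V=\lim\|T_1\|^2\le\Gamma$. If $R_1+R_2\le C(V)$, the first two bounds in (1) hold with $\rho=K_{12}/\sqrt{P_1P_2}$, and (2) gives (15). So assume that $R_1+R_2>C(V)$.

*Step 3: receiver 1 estimates $X_2$ poorly.* Write $\hat F=\mathbb E[F|Y_1,W_1]$, and let $\omega(Y_1,W_1)$ be a unit vector parallel to $\hat X_2$. Take rational $r>r'>\Gamma/(1+\Gamma)$. Let receiver 1 decode a message $w_1$, and then list all pairs $(w_1,w_2)$ whose primary codeword lies in the $r$-cap around $\omega(Y_1,w_1)$. The list has at most $\Lambda$ entries.

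For any $\epsilon>0$, the likelihood ratio of $Y_1$ given the messages against $\mathcal{CN}(0,(1+V)I)$ is at most $e^{n(C(V)+\epsilon)}$, with probability tending to one. By a change of measure, the list contains the transmitted pair with probability at most
$$o(1)+\Lambda\,e^{n(C(V)+\epsilon)}/|\mathcal E_n|.$$
For small $\epsilon$ this tends to zero, because $R_1+R_2>C(V)$ and $(1-r')(1+V)<1$.

Since $W_1$ is decoded reliably, $|\langle X_2,\omega(Y_1,W_1)\rangle|^2<rnP$ with probability tending to one. Now $|\hat X_2|=|\mathbb E[\langle X_2,\omega\rangle|Y_1,W_1]|$, so Jensen's inequality gives $\limsup\|\hat X_2\|^2\le rP$. Letting $r\downarrow\Gamma/(1+\Gamma)$, we obtain
$$\limsup\|a\hat X_2\|\le|a|\sqrt{\Gamma P_2}\le\Gamma.$$

*Step 4: the rates.* Pass to a subsequence on which $\|\hat X_1\|^2\to q\le P_1$. Then $\|\hat T_1\|^2\le q+\eta+o(1)$. We also have
$$\tfrac1nI(W_1;Y_1)\le\|T_1\|^2-J(T_1),\qquad\|T_1\|^2-m_{T_1}[T_1]=\|\hat T_1\|^2.$$
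Apply Lemma 5 with $F=T_1$, first with $G=0$ and then with $G=T_2$. With Fano's inequality, this gives
$$R_1\le q+\eta,\qquad R_1+R_2\le q+\eta+\big(b\sqrt{P_1-q}+\sqrt{P_2}\big)^2,$$
where the last term bounds $m_{T_1}[T_2]$ by the triangle inequality. Since $b>1$, the right side of the second bound decreases in $q$. Using $q\ge R_1-\eta$ proves (15). ∎

**Corollary 15. Necessity of primary rate-splitting.**

(i) In the limit (12) with $\delta<\delta^*$, unsplit codebooks reach no point of the capacity segment (13). At $\delta=(b-1)^2/2$ and $R_1=P_1/2$, splitting increases the limiting primary rate by a factor of at least $2b/(b+1)$.

(ii) For all fixed gains with $|a|>1$ and $b>1$, there are powers at which unsplit codebooks do not achieve the capacity region.

*Proof.* (i) Divided by $P_1$, the bound (15) tends to $\max\{(\sqrt d+\sqrt\delta)^2,\ b^2d\}$. By (14), this lies strictly below the segment. The point $d=1/2$, $\delta=(b-1)^2/2$ belongs to (13). There both terms of the maximum equal $b^2/2$, while $f(d,\delta)=b^3/(b+1)$.

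(ii) Choose $d,P_2>0$ with $\sqrt d+|a|\sqrt{P_2}=b\sqrt d+\sqrt{P_2}$, and call this value $\sigma$. Give each primary layer half of the cognitive power $d$ and half of $P_2$. Align the public layer at receiver 1 and the private layer at receiver 2. Then $c_1+p_2=\sigma^2$.

Moving cognitive power from the public layer to the private layer increases this sum at the rate $(b-1)\sigma/\sqrt d>0$. So some allocation has $R_2:=c_1+p_2>\sigma^2$. Set $q=R_1=R_2/(b^2-1)$ and $P_1=q+d$.

Now multiply all powers by $\epsilon\to0$. Lemma 4 achieves $\epsilon(1-O(\epsilon))(R_1,R_2)$. At this cognitive rate, (15) allows a primary rate of only $\epsilon(\sigma^2+o(1))$, since $\eta=O(\epsilon^{3/2})$. ∎

## VII. Numerical Results

Take $a=2$, $b=1.1$, $P_1=1$ and $P_2=0.04$. Very strong interference would require $P_2\ge0.07$. Equation (10) gives $\tilde\alpha=15/16$, where $z=0.1$, $A=2.1$, $B=0.26$ and $h=1.26$. Thus $\Delta(\tilde\alpha)<0.99$, and Theorem 11 gives the capacity region of this channel and of all nearby real channels. The table lists the new part of the boundary, in nats.

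| $\alpha$ | $\Delta(\alpha)$ | $R_1$ | Largest achievable $R_2$ | Bound of Theorem 1 on $R_2$ |
|---|---|---|---|---|
| 1 | 0.100 | 0.6931 | 0.0770 | 0.1178 |
| 0.99 | 0.698 | 0.6881 | 0.1183 | 0.1422 |
| 0.96 | 0.909 | 0.6729 | 0.1686 | 0.1764 |
| 15/16 | 0.988 | 0.6614 | 0.1973 | 0.1973 |

In the limit (12) with $a>0$, the primary power above which superposition coding is optimal is lower than the very strong interference threshold by the factor $(b^2+1)/(b^2-1)$. This is about 10 dB at $b=1.1$, and it grows without bound as $b\downarrow1$.

For the split regime, take the limit (12) with $b=3$, $\delta=2$ and $R_1=P_1/2$. The largest achievable $R_2/P_1$ tends to $6.75$. An unsplit codebook achieves at most $4.5$, while Theorem 1 allows $8.5$.

## VIII. Conclusion

A stability form of the dirty paper converse gives capacity results for the G-CIFC at points where the strong interference outer bound is not tight. An entirely public primary message remains exactly optimal in a regime beyond very strong interference. In the limit of low SNR and large $|a|$, we located the end of that regime and showed that a nontrivial split achieves capacity past it. Whether a nontrivial Gaussian split is exactly optimal at fixed SNR and finite gains remains open.
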